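\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\D}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\T}{\mathsf T}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\textit{Step #1}\par\noindent}

\title{Risk-sensitive asset management against a retrospective benchmark:\\ the price of hindsight in every dimension}
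\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In this article we solve a version of the benchmark game of Deshpande and Jacka in which the market may revise the benchmark after the outcome is known, paying for turnover in a given norm. We work in the linear Gaussian factor model, with any number of securities and factors and with risk sensitivity $0<\theta<2$. The game has a saddle point, and the investor's ex-ante strategy remains optimal. Hindsight lowers the value by an amount that depends only on the norm and the horizon $T$. When the dual unit ball is smooth, this amount is $\lambda^*T+O(1)$, where $\lambda^*$ is the top eigenvalue of a linear boundary value problem for differential forms on that ball. For other norms the rate is a limit of such eigenvalues. For the Euclidean norm it is the largest real zero of an explicit determinant. We deduce the exact asymptotic constant in the Gaussian minimax regret against vector-valued paths of bounded variation.
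\end{abstract}

\noindent{\bf Key Words}: Risk-sensitive control, zero sum stochastic differential game, hindsight, total variation, Wills functional.

\section{Introduction}

In this article we study risk-sensitive asset management when the benchmark can be rewritten after the event. An investor with wealth $V$, judged at time $T$ against a benchmark $L$, seeks to maximize
\[
J=-\frac2\theta\log E\big[(V_T/L_T)^{-\theta/2}\big],
\]
where $\theta>0$ measures her aversion to falling behind.

Bielecki and Pliska \cite{BP} applied criteria of this type to Gaussian factor models, and Kuroda and Nagai \cite{KN} treated correlated noise by a change of measure. Davis and Lleo \cite{DL} added an exogenous benchmark; see Lleo and Runggaldier \cite{LR} for a recent treatment. Deshpande and Jacka \cite{DJ} handed the volatility of the benchmark to an opponent, the market, and studied the resulting game for $0<\theta<2$. They motivated it by a principal who sets the benchmark retrospectively, but the opponent they analyse is non-anticipating. This leaves the question: ``How should the investor play, and what does she lose, if the benchmark really is chosen with hindsight?''

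Free hindsight makes the benchmark infinite. We therefore let the market run its benchmark as in \cite{DJ}, and then revise the whole volatility path at time $T$. The charge is the total variation of the revision in a norm on $\R^N$, where $N$ is the number of sources of risk. We show that for $0<\theta<2$ this game has a saddle point, with value
\[
\text{ex-ante value}-\log\W_T,\qquad
\W_T=E\exp\sup_g\Big\{\int_0^Tg\cdot dW-\frac12\int_0^T|g|^2dt-\TV(g)\Big\}.
\]
Our main task is to compute $\W_T$. The state variable of the underlying dynamic programme is a random concave function on $\R^N$. Nevertheless, if the dual unit ball $K$ is smooth, the Laplace transform of $\W$ is given exactly by a finite \emph{linear} system of differential equations on $K$. Moreover $ce^{\lambda^*T}\le\W_T\le e^{\lambda^*T}$, where $c>0$ and $\lambda^*$ is the top eigenvalue of that system. For the Euclidean norm we solve the system in every dimension.

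Competition with the best constant portfolio in hindsight goes back to Cover \cite{Co}. Ordentlich and Cover \cite{OC} identified its cost with an integral of a maximized likelihood, as in Shtarkov's theory of coding \cite{Sh}. For Gaussian shifts this integral is the Wills functional (Vitale \cite{Vi}), and Mourtada \cite{Mo} determined its logarithm up to universal constants. Exact formulae for scalar monotone and Lipschitz paths follow from Gao and Vitale \cite{GV} and Kabluchko and Zaporozhets \cite{KZ}. For scalar paths the supremum above is a taut string energy, whose typical growth was found by Lifshits and Podchishchailov \cite{LP}.

In online learning with exp-concave losses, Baby and Wang \cite{BW} obtained the regret rate $T^{1/3}C^{2/3}$, up to logarithms, against paths of variation $C$. Li et al.\ \cite{Li} found the dependence on dimension, again up to logarithms, and Zhang et al.\ \cite{ZW} gave rates for portfolios. To our knowledge no exact constant was available for vector-valued paths whose coordinates are coupled by the norm. Corollary \ref{budget} supplies it in the Gaussian case.

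Several of our tools are borrowed. Our recursion is the vector form of the dynamic programme for the fused lasso \cite{Jo}, and its Gaussian half is the tilt used in stochastic localization \cite{El}. The representation of Hessian minors by differential forms comes from Lychagin \cite{Ly} and from valuation theory \cite{BB}. Lemma \ref{follmer} uses F\"ollmer's drift, following Lehec \cite{Le} and \"Ust\"unel \cite{Us}. The new observation is that the recursion acts linearly on such forms, and that the turnover charge becomes a boundary condition.

Section 2 states the game {\bf(P1)}. Section 3 constructs its saddle point and poses the eigenvalue problem {\bf(P2)}. Section 4 contains the verification lemma which connects them. Section 5 solves {\bf(P2)} and proves the main results, Theorems \ref{main} and \ref{ball}.

\section{Risk-sensitive zero sum game with a retrospective benchmark}

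There are $m\ge1$ risky securities, $n\ge1$ factors and a bond with rate $r_t$. Let $W$ be a Brownian motion of dimension $N=m+n$, with augmented filtration $(\mathcal F_t)$, and let
\[
\frac{dS^i_t}{S^i_t}=(a+AX_t)^i\,dt+(\Sigma\,dW_t)^i,\qquad
dX_t=(b+BX_t)\,dt+\Lambda\,dW_t,\quad X_0=x .
\]
The coefficients are constant and $\Sigma\Sigma'$ is invertible. The investor chooses proportions $h_t\in\R^m$ and the market chooses a volatility $\gamma_t\in\R^N$. Wealth and benchmark follow
\[
\frac{dV^h_t}{V^h_t}=\big(r_t+h_t'(a+AX_t-r_t\mathbf 1)\big)dt+h_t'\Sigma\,dW_t,\qquad
\frac{dL^\gamma_t}{L^\gamma_t}=(\alpha_t+\beta_tX_t)\,dt+\gamma_t'\,dW_t .
\]
Here $r,\alpha,\beta$ are continuous and deterministic, and $f=V_0/L_0>0$. The control sets $\mathcal H(T)$ and $\Gamma(T)$ consist of all $(\mathcal F_t)$-progressive processes with almost surely square integrable paths.

Fix a norm $\|\cdot\|$ on $\R^N$, and write $|\cdot|$ for the Euclidean norm. A \emph{revision} is a step function $g:[0,T]\to\R^N$. If its successive values are $g_1,\dots,g_j$, its turnover is
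\[
\TV(g)=\sum_{i=1}^j\|g_i-g_{i-1}\|,\qquad g_0=0 .
\]
For a continuous path $Y$ put
\begin{equation}\label{R}
R_T(Y)=\sup_g\Big\{\int_0^Tg\cdot dY-\frac12\int_0^T|g|^2dt-\TV(g)\Big\},\qquad \W_T=E\,e^{R_T(W)} .
\end{equation}
The first integral is a finite sum, and a fixed countable family of revisions gives the same supremum. Having seen the whole path, the market replaces $\gamma$ by $\gamma+g$ and deducts $\TV(g)$ from the log return. The benchmark it reports is
\[
\bar L^\gamma_T=\sup_gL_T^{\gamma+g}e^{-\TV(g)}=L^\gamma_T\,e^{R_T(Y^\gamma)},\qquad Y^\gamma_t=W_t-\int_0^t\gamma_s\,ds .
\]
Throughout, $p=\theta/2\in(0,1)$ and $J(h,\gamma)=-p^{-1}\log E[(\bar L^\gamma_T/V^h_T)^p]$.

\medskip\noindent{\bf Problem (P1)} Find $\hat h\in\mathcal H(T)$ and $\gamma^*\in\Gamma(T)$ such that
\[
J(h,\gamma^*)\le J(\hat h,\gamma^*)\le J(\hat h,\gamma)\qquad\text{for all }h\in\mathcal H(T),\ \gamma\in\Gamma(T),
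\]
and compute the value $J(\hat h,\gamma^*)$.

\begin{remark}
Allowing only $g=0$ gives the \emph{ex-ante game}. It is the game of \cite{DJ}, except that both players observe $W$ and no exponential moments are required of the controls. The size of the turnover charge is absorbed in the norm.
\end{remark}

The solution has six steps.

\smallskip\noindent
\textit{Step 1} Express $R_T$ by a recursion and bound $\W_T$.\\
\textit{Step 2} Construct the saddle point, which reduces {\bf(P1)} to the computation of $\W_T$.\\
\textit{Step 3} Pose the eigenvalue problem {\bf(P2)}.\\
\textit{Step 4} Prove a verification lemma for the recursion.\\
\textit{Step 5} Solve the associated boundary value problem.\\
\textit{Step 6} Return to {\bf(P1)} and identify its value.

\section{Problem reformulation}

\step{1}
{\bf The recursion.} Let $\T F(z)=\sup_y\{F(y)-\|z-y\|\}$. Given $\delta\in(0,1]$ and a function $F_0$, put $\xi_i=W_{i\delta}-W_{(i-1)\delta}$ and
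\begin{equation}\label{rec}
\tilde F_i(z)=F_{i-1}(z)+z\cdot\xi_i-\tfrac\delta2|z|^2,\qquad F_i=\T\tilde F_i .
\end{equation}
If $F_0=-\|\cdot\|$, then $F_i(z)$ is the best objective in (\ref{R}) over revisions of $[0,i\delta]$ that jump only on the grid $\delta\mathbb Z$ and pay for a final move to $z$. The recursion is monotone and commutes with adding constants. Put $c(F)=\sup_z|F(z)+\|z\||$. Rounding jump times to the grid and using Fatou's lemma gives
\begin{equation}\label{fatou}
\liminf_{\delta\to0}E\exp\big(\max F_{\lfloor t/\delta\rfloor}\big)\ge e^{-c(F_0)}\,\W_t .
\end{equation}
We shall often use that, for fixed $z$ and $\xi\sim N(0,\delta I)$,
\begin{equation}\label{tilt}
E\big[e^{z\cdot\xi-\delta|z|^2/2}\phi(\xi-\delta z)\big]=E\phi(\xi).
\end{equation}

\begin{lemma}\label{basic}
For every norm the following hold.
\begin{enumerate}
\item[(i)] Multiplying the norm by $\kappa>0$ changes $\W_T$ into $\W_{T/\kappa^2}$.
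\item[(ii)] $\W$ is increasing, the limit $\lambda^*=\lim_{T\to\infty}T^{-1}\log\W_T$ exists in $(0,\infty)$, and $1\le\W_T\le e^{\lambda^*T}$.
\item[(iii)] $E[R_T(W)e^{R_T(W)}]<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Brownian scaling.

For (ii), continue a revision of $[0,T]$ that ends at $z$ by $z+g$, where $g$ is a revision of $[0,S]$. With $Z_t=W_{T+t}-W_T$, the supremum of the additional objective is
\[
z\cdot Z_S-\tfrac S2|z|^2+R_S\big((Z_t-zt)_{t\le S}\big).
\]
By the Cameron--Martin formula its exponential has mean $\W_S$ for every $z$. Choose the first revision as the best in a finite family, condition on $\mathcal F_T$, and enlarge the family. This gives $\W_{T+S}\ge\W_T\W_S$. Also $\W_T>1$ for $T>0$, since $R_T(W)$ is nonnegative and not almost surely zero. By Fekete's lemma it remains to prove $\W_T\le e^{CT}$.

The norm dominates a multiple of the $\ell^1$ norm, for which the coordinates separate. By (i) we may therefore take $N=1$ and $F_0(z)=-|z|$. Let $\Phi(F)=\int e^F(1+(F')^2)\,dz$. By (\ref{tilt}), $E\Phi(\tilde F_i)\le(1+\delta)E\Phi(F_{i-1})$. The operator $\T$ alters $\tilde F_i$ only on the two half-lines where $|\tilde F_i'|>1$, and makes it affine there with slope $\pm1$. On such a half-line, with endpoint $z_0$,
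\[
\int2e^{F_i}=2e^{\tilde F_i(z_0)}=\int2|\tilde F_i'|e^{\tilde F_i}\le\int\big(1+(\tilde F_i')^2\big)e^{\tilde F_i}.
\]
Thus $\Phi(F_i)\le\Phi(\tilde F_i)$. Since $\Phi(F_i)\ge2\int|F_i'|e^{F_i}=4e^{\max F_i}$ and $\Phi(F_0)=4$, (\ref{fatou}) yields $\W_T\le e^T$.

For (iii), optimizing over multiples of $g$ gives
\[
\sqrt{2R_T}=\sup_{g\ne0}\frac{(\int g\cdot dW-\TV(g))_+}{\|g\|_{L^2}} .
\]
Let $R_T'$ correspond to half the norm. The ratio $\TV(g)/\|g\|_{L^2}$ is bounded below by a positive constant. Hence there is $c>0$ with $\sqrt{R_T'}\ge\sqrt{R_T}+c$ on $\{R_T>0\}$. So $R_Te^{R_T}\le Ce^{R_T'}$, which is integrable by (ii).
\end{proof}

\step{2}
{\bf Change of measure.} Put
\[
\eta=\Sigma'(\Sigma\Sigma')^{-1}(a+Ax-r_t\mathbf1),\qquad \Pi=\Sigma'(\Sigma\Sigma')^{-1}\Sigma,\qquad G=p\,\Pi+\tfrac p{1-p}(I-\Pi).
\]
Let $U(t,x)=\frac12x'Q_tx+q_t'x+k_t$ solve $U(T,\cdot)=0$ and
\begin{multline}\label{U}
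\partial_tU+(b+Bx)'\nabla U+\tfrac12\operatorname{tr}(\Lambda\Lambda'\nabla^2U)+r_t-\alpha_t-\beta_tx+\tfrac12|\eta|^2\\
=\tfrac12(\eta+\Lambda'\nabla U)'G(\eta+\Lambda'\nabla U).
\end{multline}
With $A_1=\Sigma'(\Sigma\Sigma')^{-1}A$, the quadratic terms give
\[
\dot Q+Q(B-p\Lambda A_1)+(B-p\Lambda A_1)'Q-Q\Lambda G\Lambda'Q+(1-p)A_1'A_1=0,\qquad Q_T=0 .
\]
This is the Riccati equation of a linear regulator with nonnegative costs, so it is solvable on $[0,T]$. The equations for $q$ and $k$ are then linear. Define, along $X$,
\begin{equation}\label{hat}
\hat\gamma=-G(\eta+\Lambda'\nabla U),\qquad \hat h=(\Sigma\Sigma')^{-1}(a+AX-r\mathbf1+\Sigma\hat\gamma).
\end{equation}
These formulae differ from those printed in \cite{DJ} in a sign and in the Riccati coefficients, so we verify them directly.

Write $M^\gamma=\mathcal E(\int\gamma\cdot dW)$. Since $|\hat\gamma_t|\le C(1+\sup_{s\le t}|W_s|)$, the process $M^{\hat\gamma}$ is a martingale \cite[Corollary 3.5.16]{KS}. Under $d\hat P=M_T^{\hat\gamma}dP$, the process $\hat W=Y^{\hat\gamma}$ is a Brownian motion. Note that $\Sigma'\hat h=\eta+\Pi\hat\gamma$ and $G^{-1}=\Pi+(p^{-1}-1)I$. Apply It\^o's formula to
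\[
\log(V^{\hat h}_t/L^{\hat\gamma}_t)+U(t,X_t)+p^{-1}\log M_t^{\hat\gamma}.
\]
Its volatility is $\eta+\Lambda'\nabla U+G^{-1}\hat\gamma=0$. Its drift is the left side of (\ref{U}) minus $\frac12\hat\gamma'G^{-1}\hat\gamma$, which is also zero. Hence, with $v_0=\log f+U(0,x)$, we have $(L^{\hat\gamma}_T/V^{\hat h}_T)^p=e^{-pv_0}M^{\hat\gamma}_T$, and so
\begin{equation}\label{J}
J(h,\gamma)=v_0-\frac1p\log\hat E\Big[\big(\bar L^\gamma_T/L^{\hat\gamma}_T\big)^p\big(V^h_T/V^{\hat h}_T\big)^{-p}\Big].
\end{equation}

The next lemma lets the market turn its random gain from hindsight into a sure one.

\begin{lemma}\label{follmer}
Let $Z$ be an $N$-dimensional Brownian motion. There is a process $w$, progressive for the augmented filtration of $Z$, such that $E\int_0^T|w|^2dt<\infty$ and
\begin{equation}\label{fol}
R_T\Big(Z+\int_0^\cdot w\,dt\Big)=\log\W_T+\int_0^Tw\cdot dZ+\frac12\int_0^T|w|^2dt .
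\end{equation}
\end{lemma}

\begin{proof}
Let $\mu_0$ be Wiener measure, let $d\mu=\W_T^{-1}e^{R_T}d\mu_0$, and write $\Ent$ for relative entropy. We use two facts from \cite{Le}. The law of a Brownian motion plus an adapted drift $w$ has entropy at most $\frac12E\|w\|_{L^2}^2$ relative to $\mu_0$. Equality holds when $w$ is the Girsanov drift of that law.

By martingale representation, $d\mu/d\mu_0=\mathcal E(\int w\cdot dY)_T$ for a progressive functional $w$ of the coordinate process $Y$. Under $\mu$, the process $Z=Y-\int w\,dt$ is a Brownian motion and (\ref{fol}) holds. Moreover $\frac12E_\mu\|w\|_{L^2}^2=\Ent(\mu|\mu_0)<\infty$ by Lemma \ref{basic}(iii).

It remains to show that $Y$ is an adapted functional of $Z$. Take copies $(Y^1,w^1)$ and $(Y^2,w^2)$, conditionally independent given $Z$. By the Yamada--Watanabe construction \cite[Section 5.3.D]{KS}, $Z$ is a Brownian motion in their joint filtration, and it suffices to prove $Y^1=Y^2$. The map
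\[
w\mapsto R_T\Big(Z+\int w\Big)-\tfrac12\|w\|_{L^2}^2=\sup_g\Big\{\int g\cdot dZ-\tfrac12\|g-w\|_{L^2}^2-\TV(g)\Big\}
\]
is concave, and has mean $\log\W_T$ at $w^1$ and at $w^2$. Let $\bar w,\bar Y$ be the averages of the two copies, and let $\bar\mu$ be the law of $\bar Y$. By convexity of $R_T$ we have $ER_T(\bar Y)<\infty$, and
\[
\Ent(\bar\mu|\mu)\le\tfrac12E\|\bar w\|_{L^2}^2-ER_T(\bar Y)+\log\W_T\le0 .
\]
Thus $\bar\mu=\mu$, and $E|Y^1_t-Y^2_t|^2=2E|Y^1_t|^2+2E|Y^2_t|^2-4E|\bar Y_t|^2=0$.
\end{proof}

\begin{proposition}\label{saddle}
Let $w$ be given by Lemma \ref{follmer} for $Z=\hat W$ under $\hat P$, and let $\gamma^*=\hat\gamma-w$. Then $(\hat h,\gamma^*)$ is a saddle point of {\bf(P1)}, with value $v_0-\log\W_T$. The ex-ante game has the saddle point $(\hat h,\hat\gamma)$ and value $v_0$.
\end{proposition}

\begin{proof}
For any $\gamma$, Girsanov's theorem and localization give
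\[
\hat E[\bar L^\gamma_T/L^{\hat\gamma}_T]=E[M^\gamma_Te^{R_T(Y^\gamma)}]\le\W_T .
\]
By (\ref{J}) and Jensen's inequality, $J(\hat h,\gamma)\ge v_0-\log\W_T$.

Next, $Y^{\gamma^*}=\hat W+\int w\,dt$ and $L^{\gamma^*}/L^{\hat\gamma}=\mathcal E(-\int w\cdot d\hat W)$. So (\ref{fol}) says that $\bar L_T^{\gamma^*}=\W_TL_T^{\hat\gamma}$. For any $h$, the process $V^h/V^{\hat h}=\mathcal E(\int(h-\hat h)'\Sigma\,d\hat W)$ is a $\hat P$-supermartingale. Jensen's inequality now gives $J(h,\gamma^*)\le v_0-\log\W_T$. For the ex-ante game, repeat the argument with $R_T=0$ and $w=0$.
\end{proof}

\step{3}
{\bf The eigenvalue problem.} Let $\rho$ be the dual norm of $\|\cdot\|$ and $K=\{\rho\le1\}$. Until Step 6 we assume that $\partial K$ is $C^\infty$.

A \emph{form} is a differential form in the variables $(u,z)\in\R^N\times\R^N$ whose coefficients are complex functions of $u$ alone. We write $\iota_{u_i}$ and $\iota_{z_i}$ for contraction with the coordinate vector fields. Put
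\[
\D\psi=d\psi+(u\cdot dz)\wedge\psi,\qquad \cN=-\sum_idz_i\wedge\iota_{u_i},\qquad \cL=\tfrac12\Delta_u+\cN,
\]
where $\Delta_u$ acts on coefficients. The operator $\cN$ is a constant nilpotent matrix. With $\omega=\sum_idu_i\wedge dz_i$,
\begin{equation}\label{alg}
\D^2\psi=\omega\wedge\psi,\qquad \D\cL=\cL\D .
\end{equation}
The second identity holds because $[\frac12\Delta_u,(u\cdot dz)\wedge]=\sum_idz_i\wedge\partial_{u_i}=-[\cN,d]$, while the other two commutators vanish.

Call an $N$-form $\psi$ \emph{admissible} if it is smooth on $K$ up to the boundary and
\[
\D\psi=0\ \text{ on }K,\qquad d\rho\wedge\psi=0\ \text{ on }\partial K .
\]
The last condition says that the pull-back of $\psi$ to $\partial K\times\R^N$ vanishes.

\medskip\noindent{\bf Problem (P2)} Find the $\lambda\in\mathbb C$, called \emph{eigenvalues}, for which $\cL\psi=\lambda\psi$ has a nonzero admissible solution.

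\medskip
For $u\ne0$ we use the coordinates $u=e^\sigma y$, with $\sigma=\log\rho(u)$ and $y\in\partial K$. Every form splits as $\psi=\psi_0+d\sigma\wedge\psi_1$, where $\psi_0,\psi_1$ do not contain $d\sigma$. Then
\begin{equation}\label{split}
\D\psi=\D_\sigma\psi_0+d\sigma\wedge(\partial_\sigma\psi_0-\D_\sigma\psi_1),\qquad \D_\sigma=d_y+e^\sigma(y\cdot dz)\wedge .
\end{equation}

\section{Verification lemma for the problem (P2)}

\step{4}
Substituting $du=-H\,dz$ in an $N$-form $\psi$, for a symmetric matrix $H$, gives a multiple $\psi(u,H)$ of $dz_1\wedge\dots\wedge dz_N$. This multiple is a linear combination of minors of $H$. If $H\ge0$, every minor is bounded in modulus by $\det(I+H)$. For concave $F$ with Lipschitz gradient, define
\[
\pair\psi F=\int e^{F}\,\psi(\nabla F,-\nabla^2F)\,dz,\qquad S(F)=\int e^F\det(I-\nabla^2F)\,dz .
\]
Thus $\pair\psi F$ is the integral of $e^F\psi$ over the graph of $\nabla F$. Let $\mathcal C$ be the class of such $F$ with $\nabla F\in K$ everywhere and $c(F)<\infty$. On this class $|\pair\psi F|\le C\sup_K|\psi|\,S(F)$. We need four facts.

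\smallskip\noindent{\bf Truncation.} Let $F$ be strongly concave with Lipschitz gradient. The function $\T F$ is concave. It is also semiconvex, being the supremum of the functions $F(\cdot-y)-\|y\|$, so its gradient is Lipschitz. It is $1$-Lipschitz for $\|\cdot\|$, and $F(0)\le\T F+\|\cdot\|\le\max(F+\|\cdot\|)$. Hence $\T F\in\mathcal C$, and (\ref{rec}) preserves $\mathcal C$.

Where $\nabla F\in K$ we have $\T F=F$, and the derivatives of the two functions agree almost everywhere on this set. At any other point $z$ the maximizer $y$ differs from $z$, and $\nabla\T F(z)\cdot(z-y)=-\|z-y\|$. So there the graph of $\nabla\T F$ lies in $\partial K\times\R^N$. For a continuous $N$-form $\psi$ of polynomial growth it follows that
\begin{equation}\label{trunc}
d\rho\wedge\psi=0\text{ on }\partial K\quad\Longrightarrow\quad\pair\psi F-\pair\psi{\T F}=\pair{1_{K^c}\psi}F .
\end{equation}

\noindent{\bf Stokes' formula.} For the same $F$, and a smooth $(N-1)$-form $\zeta$ with compact support in $u$,
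\begin{equation}\label{stokes}
\pair{\D\zeta}F=0 .
\end{equation}
Indeed $\nabla F$ is proper, and $d(e^F\zeta)=e^F\D\zeta$ on its graph. This proves (\ref{stokes}) for smooth $F$. The general case follows by mollification, since the Hessians converge boundedly and almost everywhere.

\smallskip\noindent{\bf Gaussian forms.} Let $\mathsf n_s$ be the density of $N(0,sI)$ and
\[
\Omega_s=\mathsf n_s(u)\,(s\,dz_1-du_1)\wedge\dots\wedge(s\,dz_N-du_N).
\]
Direct differentiation gives $\D\Omega_s=0$ and $\partial_s\Omega_s=\cL\Omega_s$. Also $\Omega_s(u,H)=\mathsf n_s(u)\det(sI+H)$. For $F\in\mathcal C$, the bi-Lipschitz substitution $\xi=sz-\nabla F(z)$ shows that
\begin{equation}\label{gauss}
\pair{\Omega_s}F=E\exp\max_z\big\{F(z)+z\cdot W_s-\tfrac s2|z|^2\big\}\ge e^{\max F}.
\end{equation}
For $F=F_i$, the maximum here appends one step of length $s$ to the revision. As $\mathsf n_1$ is bounded below on $K$, we obtain for $F_0\in\mathcal C$
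\begin{equation}\label{apriori}
E\pair{\Omega_s}{F_i}\le e^{c(F_0)}\W_{i\delta+s},\qquad ES(F_i)\le C_Ke^{c(F_0)}\W_{i\delta+1}.
\end{equation}

\noindent{\bf The Gaussian step.} By (\ref{tilt}),
\begin{equation}\label{gstep}
E\pair\psi{\tilde F_i}=E\int e^{F_{i-1}}\,\psi\big(\nabla F_{i-1}+\xi_i,\ \delta I-\nabla^2F_{i-1}\big)\,dz .
\end{equation}
Moreover $\psi(u,H+\delta I)=(e^{\delta\cN}\psi)(u,H)$. Suppose $\psi$ has bounded derivatives of orders one to four. Then Taylor's formula and (\ref{apriori}) give, uniformly for $i\delta\le T$,
\begin{equation}\label{taylor}
E\pair\psi{\tilde F_i}=E\pair{\psi+\delta\cL\psi}{F_{i-1}}+O(\delta^2).
\end{equation}

The verification lemma states that truncation has no effect on admissible forms in the limit.

\begin{proposition}\label{verif}
Let $\psi$ be admissible, $F_0\in\mathcal C$, $\lambda\in\mathbb C$, $T>0$ and $k=\lfloor T/\delta\rfloor$. As $\delta\to0$,
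\[
\pair\psi{F_0}=e^{-\lambda k\delta}E\pair\psi{F_k}+\delta\sum_{i<k}e^{-\lambda i\delta}E\pair{(\lambda-\cL)\psi}{F_i}+O(\delta^{1/4}).
\]
\end{proposition}

\begin{proof}
Put
\[
e_{i,j}=E\int e^{\tilde F_i}\big(\rho(\nabla\tilde F_i)-1\big)_+^j\det(I-\nabla^2\tilde F_i)\,dz .
\]
For $u\in K$ we have $(\rho(u+\xi)-1)_+\le\rho(\xi)$. So (\ref{gstep}) and (\ref{apriori}) give $e_{i,3}=O(\delta^{3/2})$.

Let $\chi$ be a smooth function equal to $\rho-1$ outside $\frac12K$, and let $\psi^\circ=\chi\bigwedge_j(dz_j-du_j)$. By (\ref{trunc}) and (\ref{taylor}),
\[
e_{i,1}=E\pair{\psi^\circ}{F_{i-1}}-E\pair{\psi^\circ}{F_i}+O(\delta).
\]
Hence $\sum_{i\le k}e_{i,1}=O(1)$, and the Cauchy--Schwarz inequality yields
\begin{equation}\label{e2}
\sum_{i\le k}e_{i,2}\le\Big(\sum_{i\le k}e_{i,1}\Big)^{1/2}\Big(\sum_{i\le k}e_{i,3}\Big)^{1/2}=O(\delta^{1/4}).
\end{equation}

Extend $\psi$ smoothly to $\R^N$ with compact support. For $\sigma\ge0$ let $\zeta$ be $\int_0^\sigma\psi_1\,d\sigma'$, multiplied by a compactly supported cutoff in $\sigma$ that equals one near $0$. For small $\sigma\ge0$, (\ref{split}) gives
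\[
\psi-\D\zeta=\psi_0-\D_\sigma\zeta .
\]
By admissibility this vanishes at $\sigma=0$, and so does its $\sigma$-derivative, which there equals $\partial_\sigma\psi_0-\D_0\psi_1$. Therefore $|\psi-\D\zeta|\le C(\rho-1)^2$ outside $K$.

Apply (\ref{stokes}) to $\chi_0(\sigma/\varepsilon)\zeta$, where $\chi_0$ is smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. Since $\zeta=O(\sigma)$, dominated convergence as $\varepsilon\to0$ gives $\pair{1_{K^c}\D\zeta}{\tilde F_i}=0$. Thus $E|\pair{1_{K^c}\psi}{\tilde F_i}|\le Ce_{i,2}$. By (\ref{trunc}) and (\ref{taylor}),
\[
E\pair\psi{F_i}=E\pair{\psi+\delta\cL\psi}{F_{i-1}}+O(\delta^2+e_{i,2}).
\]
Multiply by $e^{-\lambda i\delta}$, sum over $1\le i\le k$, and use (\ref{e2}).
\end{proof}

Write $\widehat\W(\lambda)=\int_0^\infty e^{-\lambda T}\W_T\,dT$.

\begin{corollary}\label{cor}
(i) If $\lambda$ is an eigenvalue of {\bf(P2)}, then $e^{T\re\lambda}\le C\,\W_{T+1}$ for all $T>0$, with $C$ independent of $T$. In particular $\re\lambda\le\lambda^*$.

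(ii) Let $\lambda>\lambda^*$ and $\tau>0$. If $\psi$ is admissible and $(\lambda-\cL)\psi=\Omega_\tau$, then for $F\in\mathcal C$
\[
e^{-c(F)}\,\widehat\W(\lambda)\le\pair\psi F\le e^{c(F)+\lambda\tau}\,\widehat\W(\lambda).
\]
\end{corollary}

\begin{proof}
For (ii), let $\delta\to0$ and then $T\to\infty$ in Proposition \ref{verif}. The terminal term disappears by (\ref{apriori}). The sum is bounded below by (\ref{gauss}) and (\ref{fatou}), and above by (\ref{apriori}).

For (i), let $\psi$ be an eigenform. Proposition \ref{verif} and (\ref{apriori}) give $|\pair\psi F|e^{T\re\lambda}\le C_F\W_{T+1}$ for every $F\in\mathcal C$. We must exclude that $\pair\psi\cdot$ vanishes on $\mathcal C$. Suppose that it does.

Fix $u$ in the interior of $K$ and $H>0$, and let $F=\T(u\cdot z-\frac12z'Hz)$. Near $0$ this function equals the quadratic. So $F+\varepsilon\phi\in\mathcal C$ for smooth $\phi$ supported near $0$ and small $|\varepsilon|$. Add a coordinate $v$ for the value of the function. Since $\D\psi=0$,
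\[
d(e^v\psi)=e^v(dv-u\cdot dz)\wedge\psi ,
\]
and $dv-u\cdot dz$ vanishes on the graph of $(\nabla F,F)$. Cartan's formula therefore gives
\[
0=\frac d{d\varepsilon}\Big|_{\varepsilon=0}\pair\psi{F+\varepsilon\phi}=\int e^F\phi\;\psi(\nabla F,-\nabla^2F)\,dz .
\]
Hence $\psi(u,H)=0$. Being polynomial in $H$, this holds for all symmetric $H$. Graphs of symmetric matrices are dense among the Lagrangian planes of $\omega$, so $\psi(u)$ vanishes on every Lagrangian plane.

By (\ref{alg}), $\omega\wedge\psi(u)=0$. The constant $N$-forms annihilated by $\omega\wedge$ are an irreducible representation of the symplectic group \cite[Section 17.2]{FH}. Those that vanish on all Lagrangian planes are an invariant subspace, which omits $dz_1\wedge\dots\wedge dz_N$ and is therefore zero. So $\psi=0$, a contradiction.
\end{proof}

\section{Solving the risk-sensitive game with a retrospective benchmark}

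\step{5}
Admissibility prescribes only part of the boundary values, but imposes an equation in the interior. We replace it by a full set of boundary conditions that is preserved by $\D$.

\begin{lemma}\label{elliptic}
There is a discrete set $\mathcal Z\subset\{\re\lambda>0\}$ with the following property. Let $\re\lambda>0$, $\lambda\notin\mathcal Z$, and let $\chi$ be a smooth $N$-form near $\partial K$ with $\D\chi=0$. Then there is a smooth $N$-form $\varphi=\mathcal S_\lambda\chi$ on $K$ such that
\begin{equation}\label{bvp}
\cL\varphi=\lambda\varphi\ \text{ and }\ \D\varphi=0\ \text{ on }K,\qquad d\rho\wedge(\varphi-\chi)=0\ \text{ on }\partial K .
\end{equation}
For each $j$ there is $j'$ such that $\mathcal S_\lambda$ is a meromorphic family, on $\re\lambda>0$, of bounded linear maps from $C^{j'}$ data to $C^j(K)$.
\end{lemma}

\begin{proof}
We work with forms of all degrees.

\smallskip\noindent\textit{Boundary conditions.} Put $\iota=\sum_i(\partial_i\rho)\,\iota_{z_i}$ and $\mathsf C=\sum_id(\partial_i\rho)\wedge\iota_{z_i}$. Both are independent of $\sigma$. The matrix $\mathsf C$ is nilpotent and commutes with $\iota$ and with $d\sigma\wedge$. Since $y\cdot\nabla\rho(y)=1$,
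\begin{equation}\label{homotopy}
\iota\D_0+\D_0\iota=1+\mathsf C,\qquad \iota\omega=-d\rho .
\end{equation}
Consider the conditions
\begin{equation}\label{B}
\psi_0=0,\qquad\iota\psi_1=0,\qquad\iota(\partial_\sigma\psi_0-\D_0\psi_1)=0\qquad\text{at }\sigma=0 .
\end{equation}
If $\psi$ satisfies (\ref{B}), then so does $\D\psi$. Indeed, the first two conditions for $\D\psi$ follow from (\ref{split}). The third follows because, on $\partial K$, we have $\iota\D^2\psi=\iota(\omega\wedge d\sigma\wedge\psi_1)=0$.

By (\ref{homotopy}) and $\iota^2=0$, conditions (\ref{B}) are equivalent to $\psi_0=0$ and $\psi_1=(1+\mathsf C)^{-1}\iota\,\partial_\sigma\psi_0$. That is,
\[
\psi|_{\partial K}=\mathsf M\psi,\qquad \mathsf M\psi=(1+\mathsf C)^{-1}\partial_\sigma(d\sigma\wedge\iota\psi)\big|_{\sigma=0},
\]
where $\psi|_{\partial K}$ denotes the boundary values of all coefficients. The operator $\mathsf M$ takes values in the bundle $\mathcal B=\ker(d\sigma\wedge)\cap\ker\iota$ over $\partial K$.

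\smallskip\noindent\textit{Reduction to the boundary.} Let $P_\lambda\phi$ solve $\cL\psi=\lambda\psi$ with $\psi|_{\partial K}=\phi$. As $\cN$ is nilpotent, this is a triangular system of scalar Dirichlet problems. Hence $P_\lambda:H^s(\partial K)\to H^{s+1/2}(K)$ is holomorphic on $\re\lambda>0$, for each Sobolev index $s\ge3/2$. We seek $\varphi=P_\lambda(\chi|_{\partial K}+\phi)$, with $\phi$ a section of $\mathcal B$. Then $\varphi-\chi$ satisfies (\ref{B}) exactly when
\begin{equation}\label{fred}
(I-\mathsf MP_\lambda)\phi=\mathsf M\big(P_\lambda(\chi|_{\partial K})-\chi\big).
\end{equation}

\noindent\textit{Compactness.} Let $\phi$ be an $H^s$ section of $\mathcal B$ and $\psi=P_\lambda\phi$. Write $\mathsf e=d\sigma\wedge$, and multiply $\mathsf e$ and $\iota$ by a cutoff that vanishes near $u=0$ and equals one near $\partial K$. The forms $v_1=\mathsf e\psi$, $v_2=\iota\psi$ and $v_3=\mathsf e\iota\psi$ have zero boundary values. For any smooth matrix function $\mathsf Q$,
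\begin{equation}\label{comm}
(\lambda-\tfrac12\Delta)(\mathsf Q\psi)=(\mathsf Q\cN+\tfrac12\Delta\mathsf Q)\psi-\sum_i\partial_i\big((\partial_i\mathsf Q)\psi\big).
\end{equation}
Dirichlet regularity gives $v_1,v_2\in H^{s+3/2}(K)$. The operators $du_i\wedge$ and $\iota_{z_j}$ anticommute, so
\begin{equation}\label{gain}
\big(\partial_i(\mathsf e\iota)\big)\psi=(\partial_i\mathsf e)v_2-(\partial_i\iota)v_1 .
\end{equation}
A second use of (\ref{comm}) now gives $v_3\in H^{s+5/2}(K)$. Since $\mathsf M\psi$ is a first order trace of $v_3$, it lies in $H^{s+1}(\partial K)$. Thus $\mathsf MP_\lambda$ gains one derivative on sections of $\mathcal B$. It is a holomorphic family of compact operators, and solutions of (\ref{fred}) are smooth.

\smallskip\noindent\textit{Injectivity for large real $\lambda$.} Here the constants do not depend on $\lambda$. For $\lambda\ge\max(1,|\cN|)$ the function $|\psi|^2$ is subharmonic, so $\|\psi\|_{L^2(K)}\le C\|\phi\|_{L^2(\partial K)}$. Testing (\ref{comm}) against $v_1$ and $v_2$ gives $\|v_1\|_{H^1}+\|v_2\|_{H^1}\le C\|\psi\|_{L^2}$. By (\ref{gain}), the right side of (\ref{comm}) for $v_3$ is then bounded in $L^2$ by $C\|\psi\|_{L^2}$. Hence
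\[
\|v_3\|_{H^2}+\lambda^{1/2}\|v_3\|_{H^1}\le C\|\psi\|_{L^2}.
\]
The trace inequality $\|\nabla v_3\|^2_{L^2(\partial K)}\le C\|v_3\|_{H^1}\|v_3\|_{H^2}$ yields
\[
\|\mathsf MP_\lambda\phi\|_{L^2(\partial K)}\le C\lambda^{-1/4}\|\phi\|_{L^2(\partial K)} .
\]
So $I-\mathsf MP_\lambda$ is injective for large $\lambda$.

\smallskip
By the analytic Fredholm theorem \cite[Theorem VI.14]{RS}, $(I-\mathsf MP_\lambda)^{-1}$ exists off a discrete set $\mathcal Z$ and is meromorphic. The set $\mathcal Z$ does not depend on $s$, because the kernel consists of smooth sections. Solving (\ref{fred}) defines $\varphi=\mathcal S_\lambda\chi$, and the bounds follow from Sobolev embedding.

Finally, $\D\varphi=\D(\varphi-\chi)$ near $\partial K$, so $\D\varphi$ satisfies (\ref{B}). By (\ref{alg}) it also solves $\cL\D\varphi=\lambda\D\varphi$. Its boundary value therefore lies in the kernel of $I-\mathsf MP_\lambda$, and $\D\varphi=0$.
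\end{proof}

\step{6}
Two objects enter the formula for the value. The first is the form
\[
\cG_\lambda=\int_0^\infty e^{-\lambda s}\Omega_s\,ds .
\]
It is smooth for $u\ne0$, holomorphic on $\re\lambda>0$, and annihilated by $\D$.

The second is a linear functional. Let $F^\varepsilon=\T(-|z|^2/2\varepsilon)\in\mathcal C$, so that $0\le F^\varepsilon+\|\cdot\|\le C\varepsilon$. The graph of $\nabla F^\varepsilon$ has two pieces:
\[
\{(u,-\varepsilon u):u\in K\}\quad\text{and}\quad\{(u,-\varepsilon u-s\nabla\rho(u)):u\in\partial K,\ s>0\}.
\]
On them $F^\varepsilon$ equals $-\varepsilon|u|^2/2$ and $-\varepsilon|u|^2/2-s$ respectively. Hence $\ell(\varphi)=\lim_{\varepsilon\to0}\pair\varphi{F^\varepsilon}$ exists and is a bounded functional of $\varphi\in C(K)$. It is the integral of $e^{-\|z\|}\varphi$ over the two pieces with $\varepsilon=0$.

\begin{theorem}\label{main}
Let $0<\theta<2$. For every norm and every $T>0$, the pair $(\hat h,\gamma^*)$ is a saddle point of {\bf(P1)}, where $\hat h$ is the ex-ante strategy (\ref{hat}). The value is
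\[
\log f+\tfrac12x'Q_0x+q_0'x+k_0-\log\W_T .
\]
If $\partial K$ is smooth, then the following hold.
\begin{enumerate}
\item[(i)] The growth rate $\lambda^*$ of $\W$ is an eigenvalue of {\bf(P2)}, and every eigenvalue has real part at most $\lambda^*$.
\item[(ii)] There is $c>0$ such that $c\,e^{\lambda^*T}\le\W_T\le e^{\lambda^*T}$ for all $T\ge0$.
\item[(iii)] For $\lambda>\lambda^*$, problem (\ref{bvp}) with $\chi=\cG_\lambda$ has a unique smooth solution $\varphi_\lambda$, and
\begin{equation}\label{laplace}
\int_0^\infty e^{-\lambda T}\W_T\,dT=\int_0^\infty e^{-\lambda s}\,E\exp\Big\{\frac{\operatorname{dist}(W_s,K)^2}{2s}\Big\}\,ds-\ell(\varphi_\lambda),
\end{equation}
where the distance is Euclidean.
\end{enumerate}
For an arbitrary norm, $\lambda^*$ is the limit of the top eigenvalues of {\bf(P2)} along any sequence of smooth symmetric convex bodies converging to $K$.
\end{theorem}

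\begin{proof}
The saddle point and its value are given by Proposition \ref{saddle}.

\smallskip\noindent\textit{Proof of the transform formula.} Let $\mathsf m(s)$ be the expectation in (\ref{laplace}). Since
\[
\max_z\big\{z\cdot\xi-\|z\|-\tfrac s2|z|^2\big\}=\frac{\operatorname{dist}(\xi,K)^2}{2s},
\]
we have $\mathsf m(s)\le\W_s$, and (\ref{gauss}) gives $\mathsf m(s)\le\pair{\Omega_s}{F^\varepsilon}\le e^{C\varepsilon}\mathsf m(s)$. In particular $\mathsf m(s)\le Cs^{N/2}S(F^1)$ for $s\ge1$. So the Laplace transform of $\mathsf m$ is holomorphic on $\re\lambda>0$.

Put $\varphi_\lambda=\mathcal S_\lambda\cG_\lambda$, which is meromorphic on $\re\lambda>0$. Take $\lambda>\lambda^*$ outside $\mathcal Z$. For $\tau>0$ let $\cG^\tau_\lambda=\int_0^\infty e^{-\lambda s}\Omega_{\tau+s}\,ds$. The form $\psi=\cG_\lambda^\tau-\mathcal S_\lambda\cG_\lambda^\tau$ is admissible, and $(\lambda-\cL)\psi=\Omega_\tau$. As $\tau\to0$, $\cG^\tau_\lambda\to\cG_\lambda$ with all derivatives near $\partial K$. Corollary \ref{cor}(ii) therefore gives
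\[
e^{-C\varepsilon}\,\widehat\W(\lambda)\le\int_0^\infty e^{-\lambda s}\pair{\Omega_s}{F^\varepsilon}\,ds-\pair{\varphi_\lambda}{F^\varepsilon}\le e^{C\varepsilon}\,\widehat\W(\lambda).
\]
Letting $\varepsilon\to0$ proves (\ref{laplace}) for these $\lambda$. Its right side continues $\widehat\W$ meromorphically to $\re\lambda>0$.

\smallskip\noindent\textit{Identification of the rate.} At any pole of $\varphi_\lambda$, the leading Laurent coefficient is a nonzero admissible eigenform. This follows from (\ref{bvp}), because $\cG_\lambda$ is holomorphic. By Corollary \ref{cor}(i) there are no eigenvalues, and hence no poles, with $\re\lambda>\lambda^*$. This gives existence and uniqueness in (iii) for every $\lambda>\lambda^*$.

By Landau's theorem \cite[Chapter II, Theorem 5b]{Wi}, the Laplace transform of a nonnegative function is singular at its abscissa of convergence. For $\widehat\W$ that abscissa is $\lambda^*>0$. So $\varphi_\lambda$ has a pole at $\lambda^*$, which proves (i). Corollary \ref{cor}(i) now gives $e^{\lambda^*T}\le C\W_{T+1}$, and (ii) follows from Lemma \ref{basic}(ii).

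Finally, $\lambda^*$ decreases as $K$ grows, and $\lambda^*(\kappa K)=\kappa^{-2}\lambda^*(K)$ by Lemma \ref{basic}(i). It is therefore continuous in $K$, which proves the last assertion.
\end{proof}

For the Euclidean norm, {\bf(P2)} can be solved explicitly. Write $(a)_i=a(a+1)\cdots(a+i-1)$. For $0\le j\le N-1$ and $1\le l\le N$ put
\begin{equation}\label{M}
M_{jl}(\lambda)=\binom lj\sum_{i=0}^\infty\frac{(\lambda/2)^i}{i!\,(N/2)_i}\Big(1-\frac{j(l+2i)}{l(N+2i)}\Big)\prod_{k=1}^{l-j}\Big(i+\frac l2-k\Big),
\end{equation}
with $M_{jl}=0$ for $j>l$.

\begin{theorem}\label{ball}
If $\|z\|=\kappa|z|$, then $\log\W_T=\lambda_NT/\kappa^2+O(1)$ as $T\to\infty$, where $\lambda_N$ is the largest real zero of the $N\times N$ determinant $\det M(\lambda)$.
\end{theorem}

\begin{proof}
By scaling take $\kappa=1$. Let $P$ be an orthogonal projection of rank $l$, and consider
\[
\chi_{P,\varepsilon}=e^{-\varepsilon|Pu|^2/2}\bigwedge_{i=1}^N(dz-\varepsilon P\,du)_i .
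\]
Up to a constant, $s^{l/2}\chi_{P,1/s}$ is the Gaussian form of the range of $P$, wedged with the $dz$-volume form of its kernel. It is therefore annihilated by $\D$ and by $\partial_s-\cL$. Average $\chi_{P,\varepsilon}$ over a uniformly random $P$, and expand the result as $\sum_{k\ge0}\varepsilon^k\psi_{l,k}$. Comparing powers of $s$ gives
\[
\D\psi_{l,k}=0,\qquad\cL\psi_{l,0}=0,\qquad\cL\psi_{l,k+1}=(l/2-k)\psi_{l,k}.
\]
The expansion is entire in $\varepsilon$ with values in each $C^j(K)$. Hence, with $\Gamma$ denoting Euler's function,
\[
\psi_l^\lambda=\sum_{k\ge0}\frac{(-\lambda)^k}{\Gamma(k-l/2)}\,\psi_{l,k}
\]
is entire in $\lambda$, and satisfies $\D\psi_l^\lambda=0$ and $\cL\psi_l^\lambda=\lambda\psi_l^\lambda$. For $\lambda\ne0$ the polynomial $\psi_l^\lambda(0,\tau I)$ has degree exactly $l$ in $\tau$. So $\psi_1^\lambda,\dots,\psi_N^\lambda$ are linearly independent.

These forms and $\cG_\lambda$ satisfy $O^*\psi=(\det O)\psi$ for every orthogonal $O$, acting on both $u$ and $z$. Consider any such form at the first unit vector $u=e_1$. Reflections show that each of its monomials contains exactly one of $du_i,dz_i$ for each $i\ge2$. By degree, the same holds for $i=1$. Permutations show that the coefficient of a monomial containing $dz_1$, with factors ordered by $i$, depends only on the number of its $du$ factors. Therefore $d\rho\wedge\psi=0$ on $\partial K$ if and only if the polynomial
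\[
\tau\mapsto\psi\big(e_1,\tau(I-e_1e_1')\big),
\]
which has degree less than $N$, is zero.

Put $\nu=|Pe_1|^2$. Its moments are $E\nu^i=(l/2)_i/(N/2)_i$. We have
\begin{align*}
\chi_{P,\varepsilon}\big(e_1,\tau(I-e_1e_1')\big)&=e^{-\varepsilon\nu/2}(1+\varepsilon\tau)^{l-1}\big(1+\varepsilon\tau(1-\nu)\big)\\
&=e^{-\varepsilon\nu/2}\sum_j\binom lj\Big(1-\frac{j\nu}l\Big)(\varepsilon\tau)^j .
\end{align*}
Expand the exponential, take means, and use
\[
\frac{(l/2)_i}{\Gamma(i+j-l/2)}=\frac1{\Gamma(l/2)}\prod_{k=1}^{l-j}\Big(i+\frac l2-k\Big).
\]
This shows that the coefficient of $\tau^j$ for $\psi_l^\lambda$ is $(-\lambda)^jM_{jl}(\lambda)/\Gamma(l/2)$.

If $\lambda>0$ and $\det M(\lambda)=0$, then a nonzero combination of the $\psi_l^\lambda$ is admissible, so $\lambda\le\lambda^*$. Suppose $\det M(\lambda^*)\ne0$. Then near $\lambda^*$ a combination with holomorphic coefficients solves (\ref{bvp}) for $\chi=\cG_\lambda$. By uniqueness it equals $\varphi_\lambda$ for $\lambda>\lambda^*$, which contradicts the pole of $\varphi_\lambda$ at $\lambda^*$. Thus $\lambda^*=\lambda_N$, and Theorem \ref{main}(ii) completes the proof.
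\end{proof}

\begin{remark}
With one security and one factor, $N=2$. Put $s=\sqrt{2\lambda}$ and let $I_j$ be the modified Bessel functions. Then (\ref{M}) gives
\[
\det M=\tfrac s4\,I_1(s)\big(sI_1(s)-I_0(s)-I_2(s)\big).
\]
The last factor has a negative constant term and nonnegative higher Taylor coefficients, so it has exactly one positive zero. Numerically $\lambda_2\approx1.783$.
\end{remark}

Finally, suppose that revisions are free but must satisfy $\TV(g)\le C$. Put
\[
\mathcal V(C,T)=\log E\exp\sup_{\TV(g)\le C}\Big\{\int_0^Tg\cdot dW-\frac12\int_0^T|g|^2dt\Big\}.
\]
This is the logarithm of the Wills functional, in its Gaussian normalization, of a ball of vector-valued functions of bounded variation. Equivalently, it is the minimax regret under logarithmic loss against Gaussian shifts in that ball \cite{Sh,Mo}.

\begin{corollary}\label{budget}
Let $0<\theta<2$ and take any norm. The game with turnover budget $C$ has a saddle point in which the investor plays $\hat h$, and its value is $v_0-\mathcal V(C,T)$. With $\lambda^*$ as in Theorem \ref{main},
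\[
\mathcal V(C,T)\le3\Big(\frac{\lambda^*C^2T}4\Big)^{1/3},
\]
and the ratio of the two sides tends to one as $C^2T\to\infty$.
\end{corollary}

\begin{proof}
The proofs of Lemma \ref{follmer} and Proposition \ref{saddle} use only the convexity of the cost of $g$ and the finiteness of $E[(1+R_T)e^{R_T}]$. Both hold here, since the supremum is at most a multiple of $\sup_{t\le T}|W_t|$.

By Lemma \ref{basic}, $\mathcal V(C,T)\le\kappa C+\lambda^*T/\kappa^2$ for every $\kappa>0$. Minimizing over $\kappa$ gives the stated inequality.

By scaling, $\mathcal V(C,T)=\mathcal V(s,s)$ with $s=(C^2T)^{1/3}$. The concatenation in the proof of Lemma \ref{basic} shows that $s\mapsto\mathcal V(s,s)$ is superadditive. So $\mathcal V(s,s)/s$ tends to its supremum $c$. Sorting revisions by the integer part of their turnover gives
\[
\W_T\le\sum_{k\ge1}\exp\big(1-k+ck^{2/3}T^{1/3}\big).
\]
Hence $\lambda^*\le\max_{y\ge0}(cy^{2/3}-y)=4c^3/27$, that is, $c\ge3(\lambda^*/4)^{1/3}$.
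\end{proof}

\section{Conclusion}

For $0<\theta<2$, a benchmark that can be revised at a turnover cost leaves the investor's optimal strategy unchanged. It lowers her value by an amount that is independent of her risk aversion and of the market coefficients. For smooth $K$ that amount is determined by a linear boundary value problem, and for the Euclidean norm its growth rate is a zero of an explicit determinant. For polyhedral $K$ we obtained the rate only as a limit, and the market's control $\gamma^*$ is given by martingale representation rather than in closed form. A direct treatment of {\bf(P2)} on polytopes, and a feedback formula for $\gamma^*$, are natural next questions.

\end{document}
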